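\documentclass[prl,onecolumn,nofootinbib,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\mathrm d}
\newcommand{\re}{\mathrm e}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Large deviations for linear regressions without replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimal training loss of a regularized linear regression varies from one
dataset to another. For Gaussian design and noise, Bartolucci, Caccioli,
Caravelli and Vivo obtained its large deviations with the replica method. We
give a short rigorous proof for convex separable regularizers, including Ridge
and Lasso. One change of variables gives the law of the minimizer, Cram\'er's
theorem gives the large deviation principle, and two integrations by parts give
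the replica equations. If these have several solutions, the one with the largest
action is correct. Two examples show that the original statement needs
qualification: the formula can fail for nonconvex regularizers, and in the far
tail the rate function need not be a Legendre transform.
\end{abstract}

\maketitle

\textit{Introduction - }A linear model is usually fitted once, to a single
dataset. To judge the fit, one needs to know how often chance alone produces a
much better or much worse one. When the number $P$ of predictors is proportional
to the number $N$ of observations, such events are exponentially rare, and the
task is to find the exponent.

Typical behavior is known rigorously from message passing \cite{BM} and Gaussian
comparison \cite{TOH,MM}. Bartolucci \emph{et al.}~\cite{BCCV} computed the
exponent for the training loss with the zero-temperature replica method of
Fyodorov and Le Doussal \cite{FLD}. Their derivation continues the number of
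replicas to real values, exchanges limits and assumes replica symmetry, and we
know of no earlier proof of their general formula. A proof is needed: for the
model of Ref.~\cite{FLD}, Dembo and Zeitouni \cite{DZ15} found the replica
prediction to hold in only part of its range.

Our argument combines three existing ideas. Inverting the optimality conditions
to get the law of an estimator is the method of Zhou \cite{Zhou} and Tian Harris
\emph{et al.}~\cite{Tian}. Averaged over the design, it becomes a Kac--Rice
formula, as used for smooth empirical risks in Refs.~\cite{MBB,AMS}. The closest
rigorous work is that of Asgari, Montanari and Saeed \cite{AMS}, who derive
exponential upper bounds in this way. Finally, in spin glasses, Kac--Rice and
replica saddle points are related by a supersymmetry \cite{Kurchan,CGPM}, which
can break only if a certain $2\times2$ determinant vanishes \cite{PR}. The new
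observation here is that the corresponding $2\times2$ system is positive
definite. The proof then needs no temperature, no ansatz, no limiting spectrum
and no smoothing of the regularizer.

\medskip
\textit{Model - }Fix $r>0$, and put $\alpha=1/r$ and $N=\lfloor\alpha P\rfloor$.
The design $X\in\R^{N\times P}$ and the noise $\epsilon\in\R^N$ have standard
Gaussian entries, the teacher weights $\beta_j$ have law $p$, and all these
variables are independent. Brackets denote averages. With $A=X/\sqrt P$, the
minimal loss is
\begin{equation}
\E=\min_{w\in\R^P}H(w),\qquad
H(w)=\frac12|\epsilon+A(\beta-w)|^2+\sum_{j=1}^Pg(w_j).
\end{equation}
We make two assumptions.
\begin{itemize}
\item[(A)] The regularizer $g:\R\to[0,\infty]$ is convex and lower
semicontinuous, with $g(0)=0$. If $r\ge1$, it vanishes only at $0$.
\item[(B)] $\av{\re^{\kappa g(\beta)}}<\infty$ for some $\kappa\in(0,1]$. We write
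$\kappa_*\le1$ for the supremum of these $\kappa$.
\end{itemize}
Assumption (A) covers Ridge ($g=\lambda w^2/2$) and Lasso ($g=\lambda|w|/2$) at
every $r$. It covers ordinary least squares (OLS, $g=0$) for $r<1$, as in
Ref.~\cite{BCCV}. Assumption (B) makes precise the light tails required there.

\medskip
\textit{Summary of results - }The generating function and its Legendre transform
are
\begin{equation}\label{Phi}
\Phi(s)=-\lim_{P\to\infty}\frac1P\log\av{\re^{-s\E}},\qquad
\psi(\xi)=\sup_{s>-\kappa_*}\{\Phi(s)-s\xi\}.
\end{equation}
Let $z$ be a standard Gaussian independent of $\beta\sim p$. For
$\hat\chi>0>\hat q_0$, let $m$ be the minimum and $w^\star$ the minimizer of
\[
V(w)=\hat\chi(\beta-w)^2-\sqrt{-2\hat q_0}\,z(\beta-w)+g(w),
\]
and let $\av{\cdot}_s$ be the average over $(z,\beta)$ reweighted by $\re^{-sm}$.
The action and the saddle point equations of Ref.~\cite{BCCV} are
\begin{gather}
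\mathcal S_s=s(\hat q_0\chi+q_0\hat\chi)+s^2q_0\hat q_0
-\frac\alpha2\log\frac{1+\chi+s(1+q_0)}{1+\chi}+\log\av{\re^{-sm}},\label{S}\\
\hat\chi=\frac{\alpha}{2(1+\chi)},\quad
\hat q_0=\frac{-\hat\chi\,(1+q_0)}{1+\chi+s(1+q_0)},\quad
q_0=\av{(\beta-w^\star)^2}_s,\quad
\chi+sq_0=\frac{\av{z(\beta-w^\star)}_s}{\sqrt{-2\hat q_0}}.\label{SP}
\end{gather}
We have rearranged the second equation so that it also makes sense at $s=0$.
Solutions are always understood to have $\hat\chi>0>\hat q_0$.

\begin{theorem}
Assume (A) and (B).
\begin{itemize}
\item[(a)] $\E/P$ satisfies a large deviation principle (LDP) with speed $P$ and
the good rate function $I$ of Eq.~\eqref{rate}.
\item[(b)] For every $s>-\kappa_*$ the limit $\Phi(s)$ exists, Eqs.~\eqref{SP}
have a solution, and
\[
-\Phi(s)=\max\{\mathcal S_s:\ (q_0,\chi,\hat q_0,\hat\chi)
\text{ solves \eqref{SP}}\}.
\]
\item[(c)] $I\ge\psi$, with equality at $\xi=\Phi'(s)$ whenever this derivative
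exists. It exists whenever \eqref{SP} has only one solution. If it exists for all
$s>-\kappa_*$ and diverges as $s\downarrow-\kappa_*$, then $I=\psi$ everywhere.
\item[(d)] $\Phi$ is analytic near $0$, and $\Phi''(0)<0$. Hence, near the typical
loss $\xi^\star=\Phi'(0)$, one always has
$I(\xi)=\psi(\xi)\sim(\xi-\xi^\star)^2/(2|\Phi''(0)|)$.
\end{itemize}
\end{theorem}

Reference~\cite{BCCV} states the formula for every separable $g$, and $I=\psi$
without conditions. Section~\ref{checks} gives a counterexample to each of these
unrestricted claims. It also shows that, for Ridge and Lasso,
$\av{\re^{-s\E}}$ is infinite when $s<-\kappa_*$.

\medskip
\textit{Sketch of the derivation - }The optimality conditions can be solved for
the noise and one row of $A$. The Jacobian of this map is a sum of Gram
determinants, whose Gaussian averages are elementary. The density of the
minimizer then depends, to exponential order, only on the norm of the residual
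and on five empirical means (Sec.~\ref{law}). Cram\'er's theorem gives (a)
(Sec.~\ref{ldp}). Next, $-\Phi(s)$ is at most a max--min value of a function
$\Psi$ of four variables, and at least every critical value of $\Psi$. Two
integrations by parts show that the max--min point is critical, and that the
critical points are the solutions of \eqref{SP}. This gives (b)
(Sec.~\ref{saddle}), from which (c) and (d) follow (Sec.~\ref{legendre}). The
Supplemental Material contains the complete proofs.

\medskip
\textit{Conclusions and Outlook - }For convex regularizers, the replica formula
is exact once the solution of largest action is selected. Its Legendre transform
is the rate function near the typical loss, and at every loss under the usual
G\"artner--Ellis hypotheses. We verify those hypotheses for the OLS and Ridge
examples plotted in Fig.~2 of Ref.~\cite{BCCV}. We do not decide whether $\Phi$
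has corners in the Lasso example; being concave, it has at most countably many.
Nor do we treat regularizers with a flat minimum at $r\ge1$, where the data can be
interpolated exactly.

\clearpage
\setcounter{secnumdepth}{3}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\large\textbf{Supplemental Material}}\end{center}

\section{Density of the minimizer}\label{law}

For each $a\in\R$ there is exactly one pair $(w,b)$ with $b\in\partial g(w)$ and
$w+b=a$, and both $w$ and $b$ are nondecreasing, $1$-Lipschitz functions of $a$
\cite{Minty}. Write $\dd w=w'(a)\dd a$, $\dd b=b'(a)\dd a$ and $u=\beta-w$. The
subgradient inequality gives
\begin{equation}\label{sub}
ub\le g(\beta)-g(w),\qquad \dd g(w)=b\,\dd w.
\end{equation}
A \emph{site} is a triple $\omega=(\beta,a,\sigma)$ with $\sigma\in\{0,1\}$. Let
$\mu$ be the measure on sites equal to $p(\dd\beta)\dd w$ on $\{\sigma=1\}$ and to
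$p(\dd\beta)\dd b$ on $\{\sigma=0\}$. For Lasso, $\sigma=1$ means that the weight
is nonzero. Put $T(\omega)=(u^2,ub,b^2,\sigma,g(w))$.

By (A), $H$ is almost surely coercive, so it has a minimizer. Using the notation
above coordinatewise, the minimizers correspond to the solutions
$(a,\rho)\in\R^P\times\R^N$ of
\begin{equation}\label{kkt}
b-A^\top\rho=0,\qquad \rho-\epsilon-Au=0.
\end{equation}
By strict convexity of the square, they all have the same residual $\rho$. Set
\[
t=\frac{|\rho|^2}P,\qquad (q,c,B,k,G)=\frac1P\sum_jT(\omega_j),\qquad
x=(t,q,c,B,k,G),
\]
so that $\E/P=\xi(x):=t/2+G$. On $\mathcal X=\{t>0,\ q\ge0,\ k\le\alpha\}$ define
the continuous function
\[
F(x)=\frac\alpha2\log\frac{\re\alpha t}{1+q}-\frac12\log(2\pi t)
-\frac{B+(t-c)^2}{2t}-(\alpha-k)\log(\alpha-k)-k .
\]

\begin{lemma}\label{density}
On the event $\rho\ne0$, the minimizer is almost surely unique, and random labels
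$\sigma_j$ can be chosen so that $(t,\omega_1,\dots,\omega_P)$ has a density with
respect to $\dd t\otimes\mu^{\otimes P}$. This density vanishes for
$x\notin\mathcal X$. It is at most $\re^{PF(x)+o(P)}$ uniformly on compact subsets
of $\mathcal X$, and at least $\re^{PF(x)-o(P)}$ uniformly on compact subsets of
$\mathcal X\cap\{k<\alpha\}$.
\end{lemma}

\begin{proof}
By rotation invariance, $\rho_1\ne0$ almost surely on $\{\rho\ne0\}$. Fix $\beta$
and the rows $A_2,\dots,A_N$. Solving \eqref{kkt} for the first row and the noise
defines a locally Lipschitz map $\Theta:(a,\rho)\mapsto(A_1,\epsilon)$ on
$\{\rho_1\ne0\}$. The derivative of the left sides of \eqref{kkt} in
$(A_1,\epsilon)$ has determinant $\pm\rho_1^P$. With
$D=\operatorname{diag}(w'(a_j))$, their derivative in $(a,\rho)$ has determinant
\begin{equation}\label{jac}
\Delta=\det\begin{pmatrix}1-D&-A^\top\\AD&1\end{pmatrix}=\det(1-D+A^\top AD)
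=\sum_S\det(A_S^\top A_S)\prod_{j\in S}w'(a_j)\prod_{j\notin S}b'(a_j),
\end{equation}
where $A_S$ consists of the columns in $S\subseteq\{1,\dots,P\}$. Thus
$|\det\Theta'|=|\rho_1|^{-P}\Delta$ almost everywhere.

The area formula \cite{EG} states that
$\int f\,|\det\Theta'|=\int\sum_{\Theta^{-1}(y)}f\ \dd y$ for Borel $f\ge0$. In
particular, almost every fiber of $\Theta$ is countable. A fiber is also convex,
because the minimizers form a convex set on which $\rho$ and $b$ are constant.
This proves uniqueness. It also shows that, given $\beta$, the variables
$(a,\rho,A_2,\dots,A_N)$ have density $\varphi(A,\epsilon)|\rho_1|^{-P}\Delta$,
where $\varphi$ is the Gaussian density of the data.

Draw $S$ with probability proportional to its term in \eqref{jac}, let $\sigma$ be
its indicator, and integrate out $A_2,\dots,A_N$. The density with respect to
$\dd\rho\otimes\mu^{\otimes P}$ is then a product of two factors:
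\begin{itemize}
\item[(i)] the density at $(b,\rho)$ of the Gaussian vector
$(A^\top\rho,\epsilon+Au)$, with $u$ and $\rho$ held fixed;
\item[(ii)] the mean of $\det(A_S^\top A_S)$, given that this vector equals
$(b,\rho)$.
\end{itemize}
Both are invariant under rotations of $\rho$, so take
$\rho=(\sqrt{Pt},0,\dots,0)$. The conditions become $A_1=b/\sqrt{Pt}$,
$\epsilon_1=(t-c)\sqrt{P/t}$, and $\epsilon_i+A_i\cdot u=0$ for $i\ge2$. Factor
(i) is therefore
\[
(2\pi t)^{-P/2}(2\pi)^{-N/2}(1+q)^{-(N-1)/2}\,\re^{-P[B+(t-c)^2]/2t}.
\]
Under the conditioning, $A_2,\dots,A_N$ are independent centered Gaussian vectors
with covariance $\Sigma/P$, where $\Sigma=1-uu^\top/(P+|u|^2)$. Put $K=|S|=Pk$ and
$(n)_K=n(n-1)\cdots(n-K+1)$, and let $v$ be the restriction of $A_1$ to $S$. In
the Cauchy--Binet formula, separate the minors that omit the first row from those
that contain it. This gives factor (ii) as
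\[
(N-1)_K\det(\Sigma_{SS}/P)+(N-1)_{K-1}\,v^\top\operatorname{adj}(\Sigma_{SS}/P)\,v .
\]
It vanishes for $K>N$. For $K\le N$, use $\Sigma_{SS}\preceq1$,
$\det\Sigma_{SS}\ge1/(1+q)$ and $|v|^2\le B/t$: the ratio of factor (ii) to
$(N)_KP^{-K}$ lies between $(1-K/N)/(1+q)$ and $1+PB/(Nt)$. Finally, integrating
over the direction of $\rho$ replaces $\dd\rho$ by
$(\pi Pt)^{N/2}\dd t/[t\,\Gamma(N/2)]$. Stirling's formula gives $F$.
\end{proof}

\section{Full distribution of the minimal loss}\label{ldp}

\begin{lemma}\label{tight}
For every $M$ there is a compact subset of $\mathcal X$ that contains $x$ with
probability at least $1-\re^{-MP}$ for all large $P$. In particular, the event
$\rho=0$ is negligible at speed $P$.
\end{lemma}

\begin{proof}
Each event used below fails with an exponential rate that can be made arbitrarily
large by taking $C$ large and $\delta$ small. The Gaussian tail of $\|A\|$, and
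Chernoff's bound with (B), let us assume $\|A\|\le C$ and $\E\le H(\beta)\le CP$.
Then $t\le2C$, $G\le C$, $B\le C^2t$ and $c^2\le qB$. It remains to bound $q$ and
$1/t$.

Let $n=P$ if $r<1$, and $n=\lfloor N/2\rfloor$ otherwise. Given $\beta$ and a set
$U$ of $n$ indices, append to $X_U$ the column
$(\epsilon+A_{U^c}\beta_{U^c})/\sqrt{1+|\beta_{U^c}|^2/P}$. The result is a
standard Gaussian $N\times(n+1)$ matrix. Its least singular value is below
$\delta\sqrt N$ with probability at most $(\delta N)^{N-n}/(N-n)!$ \cite{CD}.
There are at most $2^P$ sets $U$, so we may assume that this happens for none of
them.

Let $U$ index the $n$ largest $|w_j|$, and put $w_*=\max_{j\notin U}|w_j|$, with
$w_*=0$ if $r<1$. The matrix maps $(u_U/\sqrt P,\sqrt{1+|\beta_{U^c}|^2/P})$ to
$\rho+A_{U^c}w_{U^c}$, so
\begin{equation}\label{re}
\delta\sqrt{N/P}\,\sqrt{1+(|u_U|^2+|\beta_{U^c}|^2)/P}\le\sqrt t+Cw_* .
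\end{equation}
This finishes the proof if $w_*=0$. Otherwise $r\ge1$, and
$h(v)=\min\{g(v),g(-v)\}/v$ is positive and nondecreasing for $v>0$. For $j\in U$,
convexity gives $g(w_j)\ge w_*h(w_*)$ and $|b_j|\ge h(w_*)$. Hence
\[
n\,w_*h(w_*)\le CP,\qquad n\,h(w_*)^2\le C^2Pt .
\]
The first inequality bounds $w_*$, and then \eqref{re} bounds $q$. By the second,
$t\to0$ would force $w_*\to0$, contradicting \eqref{re}.
\end{proof}

\begin{proof}[Proof of part (a)]
Let $\Lambda(\ell)=\log\int\re^{\ell\cdot T}\dd\mu$, let $\Lambda^*$ be its convex
conjugate, and define
\begin{equation}\label{rate}
J(x)=\Lambda^*(q,c,B,k,G)-F(x),\qquad
I(\xi)=\inf\{J(x):x\in\mathcal X,\ t/2+G=\xi\}.
\end{equation}
Cram\'er's theorem \cite{DZ} gives, with no moment assumption, a weak LDP for
means of i.i.d.\ vectors: the upper bound on compact sets and the lower bound on
open sets. Apply it to the normalization of the finite measure
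$\re^{-u^2-b^2}\mu$, and remove the weight, whose logarithm is linear in $T$. The
mean of $T$ under $\mu^{\otimes P}$ then obeys these two bounds with rate
$\Lambda^*$.

By Lemma~\ref{density} and the continuity of $F$, the vector $x$ obeys the upper
bound with rate $J$ on compact sets, and the lower bound near every point with
$k<\alpha$. A point with $k=\alpha$ and $J<\infty$ can exist only if $r\ge1$. In
that case $\dd b\ne0$, so $\Lambda^*$ is finite at some point with $k=0$.
Approaching along the segment from that point, and using the convexity of
$\Lambda^*$, extends the lower bound to $k=\alpha$.

A weak LDP together with exponential tightness (Lemma~\ref{tight}) is a full LDP
with a good rate function, and it passes to the continuous image $\xi(x)$
\cite{DZ}.
\end{proof}

Since $0\le\E\le H(\beta)$, we have $\av{\re^{-s\E}}\le\re^{O(P)}$ throughout the
open interval $s>-\kappa_*$. This is the moment condition in Varadhan's lemma
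\cite{DZ}. So $\Phi(s)$ exists on that interval, and
\begin{equation}\label{var}
\Phi(s)=\inf_\xi\{I(\xi)+s\xi\}=\inf_{x\in\mathcal X}\{J(x)+s\xi(x)\}.
\end{equation}

\section{Saddle point equations at finite $s$}\label{saddle}

\subsection{An upper bound that is exact at critical points}

Let $s>-\kappa_*$ and $s_-=\max(0,-s)$. For $t,\nu,\theta>0$ and real $\kappa$, put
$\gamma=\sqrt{\nu/t}$ and
\begin{gather*}
L=-\frac{b^2}{2t}+\kappa ub-\frac{\nu u^2}2-sg(w),\qquad
W=\int p(\dd\beta)\int\re^L\,\frac{\theta\,\dd w+\dd b}{\sqrt{2\pi t}},\\
\Psi(t,\nu,\kappa,\theta)=\frac\alpha2\log\frac{t\nu}{\theta^2}+\theta-\frac\nu2
+\frac t2(\kappa^2-2\kappa-s)+\log W .
\end{gather*}
If $\kappa=\kappa_0+\phi\gamma$ with $s_-\le\kappa_0<\kappa_*$ and $|\phi|<1$, then
\eqref{sub} gives
\begin{equation}\label{dom}
L\le-\frac{1-|\phi|}2\Big(\frac{b^2}t+\nu u^2\Big)+\kappa_0g(\beta)-(\kappa_0+s)g(w).
\end{equation}
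Thus $W$ is finite on the open set $s_--\gamma<\kappa<\kappa_*+\gamma$, to which we
restrict $\Psi$. We have $\sqrt{2\pi t}\,W=\re^{\Lambda(\ell)}$ with
$\ell=(-\nu/2,\kappa,-1/2t,\log\theta,-s)$. A Laplace transform is analytic in the
interior of its domain, so $\Psi$ is analytic in all its variables and in $s$.

Let $\av{\cdot}_L$ be the normalized average under $\re^L\theta^\sigma\mu$. With
$(q,c,B,k,G)=\av T_L$, the partial derivatives of $\Psi$ are
\begin{equation}\label{grad}
\begin{aligned}
2t\Psi_t&=\alpha-1+t(\kappa^2-2\kappa-s)+B/t,&\qquad \Psi_\kappa&=c-t(1-\kappa),\\
2\nu\Psi_\nu&=\alpha-\nu(1+q),&\theta\Psi_\theta&=\theta+k-\alpha .
\end{aligned}
\end{equation}

\begin{lemma}\label{dual}
If $x\in\mathcal X$ and $\nu=\alpha/(1+q)$, then
$-J(x)-s\xi(x)\le\Psi(t,\nu,\kappa,\theta)$ for all $\kappa$ and $\theta$. At a
critical point of $\Psi$, equality holds for $x=(t,\av T_L)\in\mathcal X$.
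\end{lemma}

\begin{proof}
Insert into \eqref{rate} the identity $\nu q=\alpha-\nu$ and the three tangent
inequalities
\begin{gather*}
-\Lambda^*(q,c,B,k,G)\le\Lambda(\ell)-\ell\cdot(q,c,B,k,G),\qquad
-\frac{(t-c)^2}{2t}\le\frac{t\kappa^2}2-\kappa(t-c),\\
-(\alpha-k)\log(\alpha-k)\le\theta-(\alpha-k)(1+\log\theta).
\end{gather*}
The first is an equality at $\av T_L=\nabla\Lambda(\ell)$. At a critical point,
\eqref{grad} gives $\nu=\alpha/(1+q)$, $t-c=\kappa t$ and $\alpha-k=\theta$, so
the other two are equalities as well.
\end{proof}

Fix $\kappa_0\in(s_-,\kappa_*)$ and define
\[
\bar\Psi(t,\nu)=\min\{\Psi(t,\nu,\kappa,\theta):\ \theta>0,\
s_-\le\kappa\le\kappa_0+\gamma\}.
\]

\begin{lemma}\label{exist}
$\bar\Psi$ attains its maximum on $(0,\infty)^2$. At the resulting point
$\zeta_s=(t,\nu,\kappa,\theta)$ we have $\Psi_\theta=0$, and one of the following
holds:
\begin{itemize}
\item[(i)] $\Psi_\kappa=\Psi_t=\Psi_\nu=0$;
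\item[(ii)] $\kappa=s_-$, $\ \Psi_\kappa\ge0$ and $\Psi_t=\Psi_\nu=0$;
\item[(iii)] $\kappa=\kappa_0+\gamma$, $\ \Psi_\kappa\le0$ and
$2t\Psi_t=-2\nu\Psi_\nu=\gamma\Psi_\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
$\Psi$ is strictly convex in $(\kappa,\log\theta)$. It tends to $+\infty$, locally
uniformly, as $\theta\to\infty$. It does so as $\theta\to0$ too, because
$\dd b\ne0$ or $\alpha>1$. So the inner minimizer exists, is unique, and locally
stays in a compact set. Parametrize the interval for $\kappa$ affinely by $[0,1]$.
By the envelope theorem \cite{Danskin}, $\bar\Psi$ is differentiable, and its
gradient is found by holding this parameter and $\theta$ fixed. At a maximum this
gives (i)--(iii).

To show that a maximum exists, take $\kappa=\kappa_0$ and $\theta=\eta\sqrt{t\nu}$.
Note that $\kappa_0^2-2\kappa_0-s=-\kappa_0(1-\kappa_0)-(\kappa_0+s)<0$. By
\eqref{dom} there are $C,\delta>0$ such that, for every $\eta>0$,
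\begin{equation}\label{coer}
\begin{gathered}
\bar\Psi(t,\nu)\le C-\delta(t+\nu)-\alpha\log\eta+\eta\sqrt{t\nu}+\log(1+\eta Y),\\
Y=\min\Big\{1,\ \sqrt\nu\int\re^{-b^2/2t-(\kappa_0+s)g(w)}\dd w\Big\}.
\end{gathered}
\end{equation}
The choice $\eta=\min\{1,(t\nu)^{-1/2}\}$ shows that $\bar\Psi\to-\infty$ as
$t+\nu\to\infty$. Now let $t\nu\to0$ with $t+\nu$ bounded. If $r<1$, then
$\limsup\bar\Psi\le C-\alpha\log\eta+\log(1+\eta)$. If $r\ge1$, then $g$ grows at
least linearly and $b\ne0$ for $w\ne0$. So $Y\to0$ by dominated convergence, and
$\limsup\bar\Psi\le C-\alpha\log\eta$. In both cases, letting $\eta\to\infty$ gives
$\bar\Psi\to-\infty$.
\end{proof}

\subsection{Two integrations by parts}

\begin{lemma}\label{ward}
The point $\zeta_s$ is a critical point of $\Psi$. Every critical point of $\Psi$
lies on the surface
\begin{equation}\label{surf}
\nu=\kappa\theta,\qquad \theta=t(\kappa+s).
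\end{equation}
\end{lemma}

\begin{proof}
Put $f_1=\nu/\theta-\kappa$, $f_2=1/t-(\kappa+s)/\theta$ and $f=f_1u+f_2b$, so that
\eqref{surf} reads $f_1=f_2=0$. At fixed $\beta$, Eq.~\eqref{sub} gives
\[
\dd L=(\kappa u-b/t)(\theta\,\dd w+\dd b)+f\,\theta\,\dd w .
\]
By \eqref{dom}, $\int\dd(u\re^L)=\int\dd(b\re^L)=0$. Averaged over $\beta$, these
identities say that
\[
\av{\sigma uf}_L=k/\theta-\kappa q+c/t,\qquad \av{\sigma bf}_L=k-1-\kappa c+B/t .
\]
By \eqref{grad}, they are equivalent to
\begin{align}
(1+q)f_1-\av{\sigma uf}_L&=-\Psi_\kappa/t-\Psi_\theta-2\nu\Psi_\nu/\theta,\label{w1}\\
t\theta f_2+\av{\sigma bf}_L&=2t\Psi_t+\theta\Psi_\theta-\kappa\Psi_\kappa .\label{w2}
\end{align}
Multiply \eqref{w1} by $f_1$ and \eqref{w2} by $f_2$, and add. The cross terms on
the left cancel, leaving
\[
Q=\big(1+\av{(1-\sigma)u^2}_L\big)f_1^2+\big(t\theta+\av{\sigma b^2}_L\big)f_2^2 ,
\]
which is positive definite in $(f_1,f_2)$. At a critical point the right sides
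vanish, so $f_1=f_2=0$.

It remains to treat cases (ii) and (iii) of Lemma~\ref{exist}. In case (ii) we have
$\kappa(\kappa+s)=0$, and the right sides give
\[
Q=-\Psi_\kappa\,(f_1/t+\kappa f_2)=-\Psi_\kappa\,\nu/(t\theta).
\]
In case (iii), put $d=1/t-\gamma/\theta$. Then $f_1=-\gamma td-\kappa_0$ and
$f_2=d-(\kappa_0+s)/\theta$, so
\[
Q=-\Psi_\kappa\,(f_1d+\kappa_0f_2)
=\Psi_\kappa\,\big[\gamma td^2+\kappa_0(\kappa_0+s)/\theta\big].
\]
In either case $\Psi_\kappa\ne0$ would make $Q$ negative. Hence $\Psi_\kappa=0$, and
$\zeta_s$ is critical.
\end{proof}

\subsection{Identification of the order parameters}

\begin{proof}[Proof of part (b)]
By \eqref{var} and Lemma~\ref{dual}, $-\Phi(s)$ is at most
$\max\bar\Psi=\Psi(\zeta_s)$, and at least every critical value of $\Psi$. By
Lemma~\ref{ward}, it follows that $-\Phi(s)=\Psi(\zeta_s)$ is the largest critical
value. Only a change of notation remains.

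The surface \eqref{surf} lies in the domain of $\Psi$, since on it
$0<\kappa-s_-\le\sqrt{\kappa(\kappa+s)}=\gamma$. On this surface set
\[
\hat\chi=\theta/2,\qquad \hat q_0=-t/2,\qquad 1+\chi=\alpha/\theta,\qquad
1+q_0=\alpha/\nu .
\]
Then $\kappa=(1+\chi)/(1+q_0)$, and the surface corresponds exactly to the
quadruples with $q_0>-1$ that satisfy the first two equations of \eqref{SP}.

At fixed $\beta$, the variable $z=(\theta u-b)/\sqrt t$ decreases through all of
$\R$ as $a$ increases, and $\theta\,\dd w+\dd b=\sqrt t\,|\dd z|$. The relation
$\theta u-\sqrt t\,z\in\partial g(w)$ says that $w=w^\star$. Hence
$m=-\theta u^2/2+ub+g(w)$, and \eqref{surf} gives $L=-z^2/2-sm$. Therefore
$W=\av{\re^{-sm}}$, and $\av{\cdot}_L=\av{\cdot}_s$ on functions of $(z,\beta)$.
Substituting, and using $\kappa q_0-\chi=1-\kappa$, we get
\begin{equation}\label{red}
\Psi=\frac\alpha2\log\frac\kappa{\kappa+s}+\frac{st}2(1-\kappa)+\log\av{\re^{-sm}}
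=\mathcal S_s .
\end{equation}

On the surface, the left sides of \eqref{w1} and \eqref{w2} vanish. So a point of
the surface is critical exactly when $\Psi_\nu=\Psi_\kappa=0$. The condition
$\Psi_\nu=0$ reads $q=q_0$, which is the third equation of \eqref{SP}. Given this,
and since $\av{zu}_s/\sqrt t=(\kappa+s)q-c/t$, the fourth equation reads
$c=t(1-\kappa)$, which is $\Psi_\kappa=0$. The critical points of $\Psi$ are thus
the solutions of \eqref{SP}.
\end{proof}

\section{Rate function and typical fluctuations}\label{legendre}

\begin{proof}[Proof of part (c)]
Equation~\eqref{var} gives $I\ge\psi$. By Lemma~\ref{dual}, the infimum in
\eqref{var} is attained at $x_s=(t,\av T_L)$, evaluated at $\zeta_s$. So
$\xi_s=\xi(x_s)$ is a supergradient of the concave function $\Phi$ at $s$, and
$I(\xi_s)=\Phi(s)-s\xi_s\le\psi(\xi_s)$. If $\Phi'(s)$ exists, it equals $\xi_s$.

The bound \eqref{coer} is locally uniform in $s$, and $\Phi$ is locally bounded.
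Hence $\zeta_s$ stays in a compact subset of $(0,\infty)^4$ as $s\to s_0$, and its
limit points are critical at $s_0$. If \eqref{SP} has only one solution at $s_0$,
then $\xi_s\to\xi_{s_0}$, so $\Phi$ is differentiable at $s_0$.

Under the last hypothesis in (c), $\Phi'$ takes every value above
$\xi_\infty=\lim_{s\to\infty}\Phi'(s)$. Below $\xi_\infty$ we have $\psi=\infty$,
and so $I=\infty$. At $\xi_\infty$, the lower semicontinuity of $I$ and the
convexity of $\psi$ give $I\le\psi$.
\end{proof}

\begin{proof}[Proof of part (d)]
Parametrize \eqref{surf} by $t=\varrho^2$ and $\theta=\varrho/\tau$, with
$\varrho,\tau>0$. By \eqref{red}, the function $R_s(\varrho,\tau)=-\Psi/s$ extends
analytically to $s=0$, with
\[
R_0=\frac{\alpha\varrho\tau}2+\frac\varrho{2\tau}-\frac{\varrho^2}2
+\Big\langle\min_u\Big[\frac{\varrho u^2}{2\tau}-\varrho zu+g(\beta-u)\Big]\Big\rangle .
\]
This is the concave--convex function familiar from the typical case \cite{TOH,MM}.
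A minimum of affine functions is concave, so $\partial_\varrho^2R_0\le-1$. The
function $u^2/\tau$ is jointly convex, so $\partial_\tau^2R_0\ge\varrho/\tau^3$.
Thus $R_0$ has at most one critical point, and its Hessian is invertible.

For $s\ne0$ the point $\zeta_s$ is critical for $R_s$. By the compactness just
noted, it converges to the critical point of $R_0$ as $s\to0$. By the implicit
function theorem it lies on an analytic branch, so $\Phi(s)=sR_s(\zeta_s)$ is
analytic near $0$.

Finally, $J\ge0$ vanishes at $x_0$ and is smooth in $t$. Varying only $t$ gives
$I(\xi^\star+h)\le Ch^2$ for small $h$. By \eqref{var},
$\Phi(s)\le s\xi^\star-s^2/(4C)$ for small $s$, so $\Phi''(0)<0$. The last
assertion of (d) now follows from (c).
\end{proof}

\section{Examples and checks of the hypotheses}\label{checks}

\subsection{OLS and Ridge}

Let $r<1$, $\beta\equiv1$ and $g=\lambda w^2/2$ with $\lambda\ge0$, so that
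$\kappa_*=1$. Since $\dd b=\lambda\,\dd w$, the equation $\Psi_\theta=0$ reads
$\alpha=\theta+\theta/(\theta+\lambda)$, which fixes $\theta$. Put
$v=1/(\lambda+\kappa t)\in(0,1/\lambda)$. As in Ref.~\cite{BCCV}, a Gaussian
integral gives $\av{zu}_s/\sqrt t=v+s\lambda^2v^2$. Since
$1+\chi+s(1+q_0)=\alpha/(\kappa t)$, the last equation of \eqref{SP} becomes
\[
\frac\alpha{1-\lambda v}-1+\lambda^2v=(1+s)\Big(\frac1v+\lambda^2v\Big).
\]
The left side is nondecreasing in $v$ and the right side is decreasing. This fixes
$\kappa t$, and hence $t=(\theta-\kappa t)/s$ for $s\ne0$. By (c) and (d), $\Phi$ is
differentiable. Moreover, $2\E$ is at least the OLS residual sum of squares, a
chi-squared variable with $N-P$ degrees of freedom. So
$\Phi(s)\le\frac{\alpha-1}2\log(1+s)$ for $s<0$, and $\Phi'$ diverges at $-1$. Thus
$I=\psi$ everywhere.

\subsection{The range of $s$}

For Ridge and Lasso, $\av{\re^{-s\E}}=\infty$ when $s<-\kappa_*$. To see this, use
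the bound
\[
\E\ge\rho\cdot(\epsilon+A\beta)-\frac{|\rho|^2}2-\sum_jg^*\big((A^\top\rho)_j\big),
\]
valid for every $\rho\in\R^N$, where $g^*$ is the convex conjugate of $g$.

If $s<-1$, take $\rho=\epsilon$. Given $\epsilon$, the event
$\|A^\top\epsilon\|_\infty\le\lambda/2$ has probability at least a constant times
$(1+|\epsilon|)^{-P}$. On it $\E\ge|\epsilon|^2/2-C(\beta)$, so the integral over
$\epsilon$ diverges.

If $-1\le s<-\kappa_*$, take $\rho=g'(\beta_1)v/|v|^2$, where $v$ is the first
column of $A$. Given $\delta>0$, let $v$ be long enough, and keep the noise, the
other columns and the other teacher weights bounded. Then
$\E\ge(1-\delta)g(\beta_1)-C$, so for small $\delta$ the integral over $\beta_1$
diverges.

\subsection{The Legendre transform can fail in the far tail}

Take Ridge with $\beta\equiv0$ and $r>2$. Let
$Z=P|\epsilon|^2/(\epsilon^\top(AA^\top)^{-1}\epsilon)$. By rotation invariance,
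$Z$ is independent of $\epsilon$ and distributed as the squared distance from one
row of $X$ to the span of the others. It is therefore chi-squared with $P-N+1$
degrees of freedom. Minimizing $H$ over multiples of
$A^\top(AA^\top)^{-1}\epsilon$ gives $\E\,(1+Z/(\lambda P))\le|\epsilon|^2/2$. For
$\xi>1$, Chernoff's bound with parameter $1-1/\xi$ then yields
\[
\mathbb P(\E\ge P\xi)\le\re^{-P(\xi-1)}\,\xi^{N/2}\,
\big[1+2(\xi-1)/\lambda\big]^{-(P-N+1)/2}.
\]
Hence $I(\xi)\ge\xi+(\tfrac12-\alpha)\log\xi-O(1)$ as $\xi\to\infty$. On the other
hand, $\Phi(s)\le s\xi^\star$ gives $\psi(\xi)\le\xi$ for $\xi\ge\xi^\star$. So
$I(\xi)>\psi(\xi)$ for all large $\xi$. Allowing $s\le-1$ in \eqref{Phi} does not
help, since $\av{\re^{\E}}\ge1$ and $\Phi=-\infty$ below $-1$.

\subsection{The formula can fail without convexity}

As for the binary perceptron \cite{KM}, discrete weights defeat the
replica-symmetric formula. Take $r=3$, $\beta\equiv0$, and $g=0$ at $\pm1$ and
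$g=\infty$ elsewhere. At $s=0$, with $t=-2\hat q_0$, Eqs.~\eqref{SP} give $q_0=1$,
$\chi\sqrt t=\sqrt{2/\pi}$ and $(1+\chi)\sqrt t=\sqrt{2/3}$. The solution is unique,
and it predicts the typical loss
\[
-\partial_s\mathcal S_s\big|_{s=0}=t/2=(3^{-1/2}-\pi^{-1/2})^2<2\times10^{-4}.
\]
But for each $w\in\{\pm1\}^P$, the loss $H(w)$ is chi-squared with $N$ degrees of
freedom, so $\av{\re^{-100H(w)}}=201^{-N/2}$. A union bound gives
\[
\mathbb P(\E\le10^{-3}P)\le2^P\,\re^{P/10}\,201^{-N/2}\longrightarrow0 ,
\]
which contradicts the prediction.

\end{document}
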